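# The Optimal Deterministic First-Order Rate for Linear Dynamic Influence Maximization Games Is $T^{-4}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how quickly an open-loop equilibrium of the multistage advertising game on a DeGroot network can be computed from payoff gradients. Utilities are linear, and all players put the same weights on the individuals. For such games, Etesami gave the rate $O(\log T/T)$ for $T$ rounds of no-regret dynamics. We show that i) every deterministic method that observes payoffs and gradients at $T$ profiles has Nash gap $\Omega(T^{-4})$ on some game with two players, two campaigns and $O(T^6)$ individuals, and ii) a centralized deterministic method reaches gap $\epsilon$ with $\mathrm{poly}(m,K)\,\epsilon^{-1/4}\log^3(2nB/\epsilon)$ gradient evaluations on every network. Here $n$, $m$ and $K$ count the individuals, players and campaigns, and $B$ is one plus the total budget. Thus, for fixed $m,K\ge2$, the exponent four is optimal among deterministic first-order guarantees that are polylogarithmic in $n$ and $B$.

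## I. Introduction

Rival advertisers on a social network must decide whom to target and when, knowing that opinions keep spreading between campaigns. On a large network, the natural way to evaluate a plan is to simulate it. A forward pass of the opinion dynamics gives the payoffs, and a backward pass gives the marginal return on every investment. The cost of finding an equilibrium is then governed by the number of simulations.

The competitive problem with proportional opinion updates was studied for one campaign in [2] and for repeated campaigns in [3]. Closed-loop policies were analyzed in [4], for a variant in which opinions are redrawn at each campaign. For a single proportionally shared resource, [5] gives conditions under which best responses converge linearly. These works do not give lower bounds on the number of gradient evaluations.

Such bounds are known for other classes of games. The optimal first-order rate for smooth convex-concave problems is $1/T$ [6], [7]. For matrix games, the optimal deterministic rate is $T^{-3/2}$ up to logarithms (see [8] and its references). The hard instances behind these results use signed matrices chosen freely by an adversary. In an influence game the matrices are stochastic and the nonlinearity is fixed, so those bounds do not transfer.

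The closest work is that of Etesami [1]. It identifies conditions under which the multistage game is socially concave in the sense of [9], so that averaged no-regret play converges. For the linear game it reports the rate $O(\log T/T)$, with constants that depend on the instance. We determine how far this can be improved uniformly over networks and budgets. The answer is $T^{-4}$, up to logarithmic factors. The lower bound covers every deterministic no-regret rule driven by gradients, even if the players pool their observations. We know of no earlier lower bound for this game, and of no earlier uniform upper bound of comparable order.

The exponent comes from lopsided competition. Suppose that one player's marginal value of money is $\theta$ times that of the next player. The game then has condition number about $\theta^{-1/2}$, while a relative error $\theta$ in marginal returns costs only about $\theta^2$. The hardest case is $\theta\approx\sqrt\epsilon$.

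Several tools are borrowed. The lower bound uses a chain and a resisting oracle, as in [10], [7], [8], with balanced labelings of individuals in place of rotations. The upper bound combines smoothing [11], mirror prox [6], [13], a dilated regularizer [12] and accuracy certificates [15]. Its invariant is in the spirit of algorithms for positive linear programs [14].

Section II describes the game and the model of computation. Section III proves the lower bound, and Section IV gives the matching method. Section V concludes, and Appendix I contains the supporting lemmas.

## II. Influence Maximization Game

We use the model of [1]. There are $n$ individuals, $m\ge2$ players, and times $0=t_0\le t_1<\dots<t_K\le t_{K+1}$. The opinion of individual $i$ is a probability vector $(x_{i1},\dots,x_{im})$. Between campaigns, $\dot x=-Lx$, where $L=I-(a_{ii'})$ and $(a_{ii'})$ is the row-stochastic weight matrix of a directed network.

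A *site* is a pair $v=(i,k)\in[n]\times[K]$. Player $j$ spends $b_{vj}\ge0$ on individual $i$ at time $t_k$. With $R_v=1+\sum_jb_{vj}$, the opinion jumps to
$$x_{vj}:=x_{ij}(t_k^+)=\frac{x_{ij}(t_k)+b_{vj}}{R_v}.$$
Write $|b_j|=\sum_vb_{vj}$. Player $j$ chooses $b_j\in\mathcal C_j=\{b_j\ge0:|b_j|\le\beta_j\}$ and receives
$$U_j(b)=V_j(b)-\lambda_j|b_j|,\qquad V_j(b)=\sum_{k=1}^{K+1}\sum_i\rho_i(k)\,x_{ij}(t_k).$$
The weights $\rho_i(k)\ge0$ sum to one, and $\lambda_j\in[0,1]$. Hence $\sum_jV_j=1$. This is the normalized $m$-player form of the linear game in [1, Sec. IV-A]. Put $B=1+\sum_j\beta_j$ and $g_{vj}=\partial V_j/\partial b_{vj}$.

**Definition 1.** The *Nash gap* of a profile $b$ is
$$\mathrm{Gap}(b)=\sum_j\Big[\max_{a_j\in\mathcal C_j}U_j(a_j,b_{-j})-U_j(b)\Big].$$
A feasible profile is an open-loop equilibrium exactly when its gap is zero.

**Definition 2.** A *first-order method* knows all the data except the network and the initial opinions. In each of $T$ rounds it chooses a profile $b\ge0$ and observes all $V_j(b)$ and $g_{vj}(b)$. It then outputs a feasible profile.

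The matrices $A_k=e^{-L(t_{k+1}-t_k)}$ are stochastic. Unrolling the dynamics shows that $V_j$ is the probability that player $j$ absorbs the following backward walk.

- The walk picks $(i,k)$ with probability $\rho_i(k)$ and leaves it.
- On leaving $(i,k)$, it moves to $(i',k-1)$ with probability $(A_{k-1})_{ii'}$.
- On arriving at a site $v$, it is absorbed by $j$ with probability $b_{vj}/R_v$, and it leaves with probability $1/R_v$.
- On arriving at $(i,0)$, it is absorbed according to the initial opinion of $i$.

Let $R_vq_v$ be the probability that the walk arrives at $v$. Given this event, player $j$ absorbs it with probability $x_{vj}$. Therefore
$$g_{vj}=q_v(1-x_{vj}),\qquad q_v\le1/R_v,\qquad\sum_vR_vq_v\le K,\tag{1}$$
and every partial derivative of $V_j$ lies in $[-1,1]$.

Summing over trajectories writes $V_l$ as a sum of *monomials owned by $l$*. Each has the form
$$c\,b_{wl}\prod_{u\in P}R_u^{-1}\quad\text{or}\quad c\prod_{u\in P}R_u^{-1},$$
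where $c\ge0$ and $P$ has at most one site per campaign. In particular, $V_l$ is convex in $b_{-l}$, as observed in [1]. We will also use
$$\omega(t):=t-\ln(1+t)\ \ge\ (\sqrt{1+t}-1)^2.\tag{2}$$

## III. A Lower Bound with Two Players and Two Campaigns

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every $T\ge1$ and every deterministic $T$-round first-order method, there is a game with $m=K=2$, $\lambda=0$, $n=O(T^6)$ and budgets at most $n$ on which the output has gap at least $cT^{-4}$.

*Proof.* Set
$$\ell=2T+2,\qquad\theta=\frac1{1500\ell^2},\qquad\delta=\frac1{500\ell},$$
and let $W$ be the least even integer with $W\ge512\ell/(\theta\delta^2)$.

*Step 1: the networks.* Place $n=2\ell W$ individuals in levels of size $W$, indexed cyclically by $-\ell<i\le\ell$. Even levels consist of *followers* and odd levels of *leaders*. Each individual has a label in $[-1,1]$, and the label vector $s_i$ of each level sums to zero. A leader $w$ has $a_{ww}=1$. A follower $u$ in level $i$ has
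$$a_{uw}=\frac{1+s_us_w}{2W}\qquad\text{for the leaders $w$ in levels }i\pm1.$$
Each row sums to one, and each leader receives total weight one from the followers.

Let $t_1=0$, $t_2=\ln2$ and $t_3=2\ln2$. Every individual has weight $1/n$ at $t_3$, and the other weights are zero. Fix the labels of level $\ell$ to be any balanced $\pm1$ vector. The initial opinion about player 2 is $0$ for leaders and $9\theta$ for followers. The only exception is that members of level $\ell$ with label $+1$ start at a value $\xi$ chosen below.

For a profile $b$, put $\sigma_u=1/R_{(u,2)}$ for followers and $y_w=x_{(w,1),2}$ for leaders. These numbers depend only on $b$. In time $\ln 2$, a follower moves halfway to the weighted mean of its leaders. Hence
$$\begin{aligned}
&nq_{(u,2)}=\frac{\sigma_u}2,\qquad nR_{(u,1)}q_{(u,1)}=\frac{\sigma_u}4,\qquad nR_{(w,2)}q_{(w,2)}=\frac32,\\
&nR_{(w,1)}q_{(w,1)}=\frac3{2R_{(w,2)}}+\frac14\sum_ua_{uw}\sigma_u,\qquad x_{u2}(t_2)=\frac12x_{(u,1),2}+\frac12\sum_wa_{uw}y_w.
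\end{aligned}\tag{3}$$
Let $\chi_i$ be the vector of the $\sigma_u$ or the $y_w$ on level $i$. By (1) and (3), the labels outside level $\ell$ affect payoffs and gradients only through the vectors
$$\langle s_{i\pm1},\chi_{i\pm1}\rangle\,s_i.\tag{4}$$

*Step 2: the equilibrium when all labels are $\pm1$.* The network then splits into two cycles, one for each label. Put $\bar\sigma=0.99$, and let $\xi_i$ be the followers' initial opinion at level $i$ of a given cycle. On each cycle we solve
$$\begin{aligned}
\sigma_i^2(2\xi_i+y_{i-1}+y_{i+1})&=20\theta\bar\sigma^2&&(i\text{ even}),\\
(12+\sigma_{i-1}+\sigma_{i+1})(1-y_i)^2&=(12+2\bar\sigma)(1-\theta)^2&&(i\text{ odd}).
\end{aligned}\tag{5}$$
On the negative cycle, take $\sigma_i=\bar\sigma$ and $y_i=\theta$. On the positive cycle, impose symmetry under $i\mapsto-i$ and start from $\sigma_0=\bar\sigma+\delta$. The equations at $i=0,\dots,\ell-1$ successively determine $y_1,\sigma_2,\dots,\sigma_\ell$. The equation at $i=\ell$ defines $\xi$.

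We claim that on the positive cycle
$$\delta/2\le|\sigma_i-\bar\sigma|\le2\delta,\qquad|y_i-\theta|\le\theta/10.\tag{6}$$
Argue by induction along the recursion. At an even $i<\ell$,
$$|(y_{i-1}-\theta)+(y_{i+1}-\theta)|=20\theta\,|\bar\sigma^2/\sigma_i^2-1|\le100\theta\delta.$$
There are at most $\ell/2$ such steps, so $|y_{i+1}-\theta|\le50\ell\theta\delta=\theta/10$. At an odd $i$,
$$|(\sigma_{i-1}-\bar\sigma)+(\sigma_{i+1}-\bar\sigma)|\le30|y_i-\theta|\le3\theta.$$
So $|\sigma_{i+1}-\bar\sigma|$ differs from $\delta$ by at most $3\theta\ell/2=\delta/2$. This proves (6). It also gives $\xi\in[8.8\theta,9.2\theta]$.

In the profile $b^*$, player 1 spends $1/\sigma_i-1$ on each follower of level $i$ at the second campaign. Player 2 spends $y_i/(1-y_i)$ on each leader of level $i$ at the first campaign. Each individual uses the values of its own cycle, and nothing else is spent. Set $\beta_j=|b_j^*|\le n$. These budgets are the same for all balanced $\pm1$ labelings. By (1), (3), (5) and (6), the values of $8n\,g_{vj}(b^*)$ are as follows.

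| Site | Player 1 | Player 2 |
|---|---|---|
| $(u,2)$ | $20\theta\bar\sigma^2>19\theta$ | $\le4$ |
| $(u,1)$ | $\le18.4\theta$ | $\le2$ |
| $(w,2)$ | $\le13.2\theta$ | $\le12$ |
| $(w,1)$ | $\le15.4\theta$ | $(12+2\bar\sigma)(1-\theta)^2>13$ |

Each player $j$ therefore spends only where its marginal return attains its maximum $\mu_j$, and $\mu_1\ge2\theta/n$. Apply Lemma 1(b) of Appendix I with $p_{vj}=\mu_j$. It shows that $b^*$ is an equilibrium. Together with (2), it also gives, for every feasible $b$,
$$\begin{aligned}
\mathrm{Gap}(b)&\ge[V_1(b^*)-V_1(b_1,b_2^*)]+[V_2(b^*)-V_2(b_1^*,b_2)]\\
&\ge\frac{2\theta}n\sum_{u\text{ follower}}\Big(\sqrt{1+b_{(u,2),1}}-\sqrt{1+b^*_{(u,2),1}}\Big)^2.
\end{aligned}\tag{7}$$

*Step 3: the adversary.* After query $t$, the adversary labels the levels with $|i|=\ell-t$. After the output, it labels the remaining levels, namely those with $|i|\le T+1$. In each case it chooses $s_i$ to be a vertex of the nonempty polytope
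$$\{s\in[-1,1]^W:\ \langle s,\mathbf1\rangle=0,\ \ \langle s,\chi_i\rangle=0\text{ for every query made so far}\}.$$
At most $T+1$ entries of $s_i$ differ from $\pm1$.

For query $t$, we have $\langle s_i,\chi_i\rangle=0$ whenever $|i|\le\ell-t$. Thus (4) vanishes for the levels that are still unlabeled, and it is already determined for the others. The adversary can therefore answer each query consistently with the final game.

Each $s_i$ has at most $W/2$ entries equal to $1$ and at most $W/2$ equal to $-1$. Round its other entries to obtain a balanced vector $\hat s_i\in\{\pm1\}^W$.

There are at least $\ell/2$ even levels with $|i|\le T+1$. On each of them, the adversary may negate both $s_i$ and $\hat s_i$ without changing any answer. Consider the contribution of such a level to the sum in (7), for the output $b$ in the game labeled by $\hat s$. The contributions under the two signs add up to at least
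$$\tfrac W2\big(\sigma_i^{-1/2}-\bar\sigma^{-1/2}\big)^2\ge W\delta^2/32.$$
Choosing the better sign on each level gives $\mathrm{Gap}(b)\ge\theta\delta^2/128$ in that game.

*Step 4: undoing the rounding.* The games labeled by $s$ and $\hat s$ have the same budgets and initial opinions. The walk changes individual at most once. It starts at a relabeled individual with probability at most $(T+1)/W$. For every other follower, the two rows $a_{u\cdot}$ differ by at most $(T+1)/W$ in total variation. Hence each $V_j$ differs by at most $\ell/W$ between the two games, at every profile. The gap in the game labeled by $s$ is therefore at least
$$\frac{\theta\delta^2}{128}-\frac{2\ell}W\ge\frac{\theta\delta^2}{256}\ge10^{-11}\ell^{-4}.$$
Finally, $W=O(\ell^5)$, so $n=O(T^6)$. ∎

**Remark 1.** The bound extends to every fixed $m,K\ge2$. Append campaigns with no weight after $t_3$, and add players with zero budget and zero initial opinion. Each query then imposes at most $m$ equations per level, so it suffices to multiply $W$ by $m$. In contrast, one round is enough when $K=1$. By (1), $g(0)$ reveals every $q_v$, and also $x_v$ wherever $q_v>0$. These determine the payoffs up to additive constants.

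## IV. A Matching Method for the Multiplayer Game

**Theorem 2.** There is a deterministic first-order method that, for every game of Section II and every $\epsilon\in(0,1)$, outputs a feasible profile with gap at most $\epsilon$ after
$$\mathrm{poly}(m,K)\;\epsilon^{-1/4}\log^3(2nB/\epsilon)$$
rounds.

From now on, $X\lesssim Y$ means $X\le\mathrm{poly}(m,K)\,Y$. The method replaces budgets by prices. An inner loop solves the game at given prices, and an outer loop searches over the prices.

For $\mu\in(0,m+1]^m$, define the *priced gap*
$$G_\mu(b)=\sum_j\sup_{a_j\ge0}\big[V_j(a_j,b_{-j})-\mu_j|a_j|\big]-1+\sum_j\mu_j|b_j|.$$
Within one run of the inner loop, number the players so that $\mu_1\le\dots\le\mu_m$. Let $\eta\in(0,1)$ be a small inverse polynomial in $m$ and $K$, fixed in Appendix I. Set
$$\theta=\frac{\mu_1}{\mu_2},\qquad\tau=\min\Big\{\eta^2,\sqrt{\frac{\epsilon}{Km^3}}\Big\},\qquad\kappa=\max\{\theta,\tau\}^{-1/2},$$
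$$\bar\mu_j=\min\{\mu_j,3\mu_2\},\qquad\bar z=1+1/\mu_1,\qquad\Lambda=\ln(2nmK\bar z/\epsilon).$$
Note that $1\le\kappa\lesssim\epsilon^{-1/4}$, $\kappa^2\theta\le1$ and $m\tau\le1$.

We use the coordinates
$$z_v=1+b_{v1},\qquad r_{vj}=\frac{b_{vj}}{\theta z_v}\quad(j\ge2)$$
on the convex set $\mathcal Z=\{b\ge0:\text{all }r_{vj}\le2\}$. On this set, $z_v\le R_v\le2mz_v$. Define
$$\Psi=\frac12\sum_vz_v\|r_v\|^2,\qquad\Phi=\kappa\sum_vz_v\ln z_v+\frac\Psi\kappa,\qquad F=\frac{\bar\mu-g}{\mu_1}+\tau\nabla\Psi.$$
Gradients are taken with respect to $b$, and both $\Psi$ and $\Phi$ are convex in $b$. Let $D$ be the Bregman divergence of $\Phi$. The inner loop starts at $z_v=\bar z$, $r_v=0$, and repeats the mirror prox step $b\mapsto b^+$:
$$\begin{aligned}
\hat b&=\arg\min_{a\in\mathcal Z}\ \eta\langle F(b),a\rangle+D(a,b),\\
b^+&=\arg\min_{a\in\mathcal Z}\ \eta\langle F(\hat b),a\rangle+D(a,b).
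\end{aligned}\tag{8}$$
Each step takes two rounds. Lemma 5 shows that $\mathrm{poly}(m,K)\,\kappa\Lambda^2$ steps give a profile with $G_\mu(b)\le\epsilon$ and $|b_j|\le nK\bar z+1$ for all $j$.

*Proof of Theorem 2.* For every $b\ge0$,
$$\mathrm{Gap}(b)=\sum_j\max_{a_j\in\mathcal C_j}\big[V_j(a_j,b_{-j})-\lambda_j|a_j|\big]-1+\sum_j\lambda_j|b_j|.$$
This function is convex, and it is $m$-Lipschitz in the $\ell_1$ norm.

Let $\mathcal P=\mathcal P_1=[\epsilon/B,m]^m$. At stage $t$, let $\nu^t$ be the centroid of $\mathcal P_t$. Run the inner loop at prices $\lambda+\nu^t$ to obtain $b^t$, and put $c^t_j=\beta_j-|b^t_j|$. Comparing the two gaps gives
$$\mathrm{Gap}(b^t)\le\epsilon+\langle\nu^t,c^t\rangle.\tag{9}$$
If $c^t=0$, output $b^t$. Otherwise, set
$$\mathcal P_{t+1}=\{\nu\in\mathcal P_t:\langle c^t,\nu^t-\nu\rangle\ge0\}.$$
Grünbaum's inequality [16] states that a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Thus $\mathrm{vol}\,\mathcal P_{N+1}\le(1-1/e)^N\mathrm{vol}\,\mathcal P$.

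We have $|c^t_j|\le S:=B+1+nK(1+B/\epsilon)$. Suppose that some $\nu\in\mathcal P$ satisfies $\langle c^t,\nu^t-\nu\rangle>\epsilon$ for all $t\le N$. Then $\mathcal P_{N+1}$ contains $\nu+\gamma(\mathcal P-\nu)$, where $\gamma=\epsilon/(m^2S)$. The volume bound rules this out for some $N=O(m\log(1/\gamma))$. By the minimax theorem, there are then convex weights $w_t$, computable without further rounds, such that
$$\sum_tw_t\langle c^t,\nu^t-\nu\rangle\le\epsilon\qquad\text{for all }\nu\in\mathcal P.$$
Let $\bar b=\sum_tw_tb^t$ and $\bar c=\sum_tw_tc^t$. Convexity and (9) yield
$$\mathrm{Gap}(\bar b)\le2\epsilon+\min_{\nu\in\mathcal P}\langle\nu,\bar c\rangle\le3\epsilon-m\sum_j(|\bar b_j|-\beta_j)_+.$$
Scale each overspending player's strategy down to its budget. By the Lipschitz bound, the resulting feasible profile has gap at most $3\epsilon$. Both $N$ and $\Lambda$ are $\lesssim\log(2nB/\epsilon)$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

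**Remark 2.** The inner loop may query profiles that exceed the budgets. If two players, say 1 and 2, have positive budgets, each such query can be simulated by $O(mK)$ feasible ones.

To see this, discard the sites with $q_v=0$, which the walk never visits. A round then reveals $q$ and $x$ by (1). Given the answer at $b=0$, the value of $g$ at any profile can be computed from $O(mK)$ products of $A_k$ or $A_k^\top$ with vectors. Small investments at campaign $k+1$ alone lower $q$ there by any small nonnegative vector, which reveals its product with $A_k^\top$. Small investments at campaign $k$ alone can raise each $x_{v1}<1$ or lower each $x_{v1}>0$. Any vector is a multiple of the difference of two such changes, so two rounds reveal its product with $A_k$.

## V. Conclusions

For the linear influence game with fixed $m,K\ge2$, the best deterministic first-order rate that holds uniformly over networks is $T^{-4}$, up to logarithms of the network size, the budget and $T$. The obstruction already appears with two players and two campaigns. It remains open whether randomization helps, and whether uncoupled no-regret rules can attain this rate. We have not optimized the dependence on $m$ and $K$.

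## Appendix I

We first bound the curvature of the payoffs from below and from above. The remaining three lemmas analyze the inner loop. A star denotes evaluation at $b^*$.

**Lemma 1.** (a) For all $b\ge0$ and $a_j\ge0$,
$$V_j(a_j,b_{-j})-V_j(b)\le\sum_vg_{vj}R_v\ln\Big(1+\frac{a_{vj}-b_{vj}}{R_v}\Big).$$
(b) Suppose $g^*_{vj}\le p_{vj}$ for all $v,j$, with equality whenever $b^*_{vj}>0$. Then, for $b\ge0$ and $d=b-b^*$,
$$V_j(b_j,b^*_{-j})-V_j(b^*)\le\sum_vp_{vj}\big[d_{vj}-R^*_v\,\omega(d_{vj}/R^*_v)\big],$$
$$\langle p-g(b),d\rangle\ge\sum_{v,j}p_{vj}R^*_v\,\omega(d_{vj}/R^*_v).$$

*Proof.* The function $1-V_j$ is the sum of the monomials not owned by $j$. Those with $v\in P$ sum to $R_vg_{vj}$. The deviation multiplies each such monomial by $e^{-t}\ge1-t$, where
$$t=\sum_{v\in P}\ln\big(1+(a_{vj}-b_{vj})/R_v\big).$$
Summing over monomials proves (a).

Now apply (a) at $b^*$. We may replace $g^*$ by $p$, because $d_{vj}\ge0$ wherever they differ. This is the first inequality of (b). Convexity of $V_j$ in $b_{-j}$, together with $\sum_jV_j=1$, gives
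$$\sum_jV_j(b_j,b^*_{-j})\ge1+\langle g(b),d\rangle.$$
Combining this with the first inequality, summed over $j$, proves the second. ∎

**Lemma 2.** For all players $j,l$ and all vectors $d,d'$ indexed by sites,
$$\Big|\sum_{u,v}d'_v\frac{\partial g_{vj}}{\partial b_{ul}}d_u\Big|\le2KC\Big(\sum_v\frac{d_v'^2}{R_v}\Big)^{1/2}\Big(\sum_u\frac{d_u^2}{R_u}\Big)^{1/2},$$
where $C=\max_vq_v$. If $l=j$, one may take $C=\max_vg_{vj}$.

*Proof.* Let $Q_{uv}$ be the probability that the walk arrives at both $u$ and $v$. This matrix is symmetric, and $\sum_uQ_{uv}\le KR_vq_v$. Both $|\partial q_v/\partial b_{ul}|$ and $q_v|\partial x_{vj}/\partial b_{ul}|$ are at most $Q_{uv}/(R_uR_v)$. By (1),
$$|\partial g_{vj}/\partial b_{ul}|\le2Q_{uv}/(R_uR_v),$$
and Cauchy–Schwarz gives the claim.

If $l=j$, differentiating $1-V_j$ twice gives the same bound with $Q_{uv}$ replaced by the sum of the monomials not owned by $j$ that have $u,v\in P$. The row sums are then at most $KR_vg_{vj}$. ∎

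We now return to the notation of Section IV. Put
$$f_{v1}=F_{v1}=1-\frac{g_{v1}}{\mu_1}-\frac\tau2\|r_v\|^2,\qquad f_{vj}=\theta F_{vj}=\frac{\bar\mu_j-g_{vj}}{\mu_2}+\tau r_{vj}\quad(j\ge2).$$
If $a$ has coordinates $(z',r')$ and $b$ has coordinates $(z,r)$, then
$$\langle F,a\rangle=\text{const}+\sum_vz'_v\Big(f_{v1}+\sum_{j\ge2}f_{vj}r'_{vj}\Big),\tag{10}$$
$$D(a,b)=\sum_v\Big[\kappa z'_v\,\omega\Big(\frac{z_v}{z'_v}-1\Big)+\frac{z'_v}{2\kappa}\|r'_v-r_v\|^2\Big].\tag{11}$$
We also use
$$\Delta(a,b)=\sum_v\Big[\kappa\big(\sqrt{z'_v}-\sqrt{z_v}\big)^2+\frac{z'_v}\kappa\|r'_v-r_v\|^2\Big].$$
By (2), $\Delta\le2D$.

**Lemma 3.** There is $b^*\in\mathcal Z$ with $z^*_v\le\bar z$, $r^*_{vj}\le1$ and $G_\mu(b^*)\le\epsilon/2$, such that
$$\langle F(b),b-b^*\rangle\gtrsim\Delta(b^*,b)/\kappa\qquad\text{for all }b\in\mathcal Z.$$

*Proof.* By Brouwer's theorem, some $b^*$ minimizes $\langle F(b^*),\cdot\rangle$ over the compact convex set $\mathcal Z\cap\{z_v\le\bar z\ \forall v\}$. We first show that the upper constraints do not bind. Fix a site, and drop its index and the stars. By (10), for $j\ge2$, we have $f_j\le0$ if $r_j>0$ and $f_j\ge0$ if $r_j<2$.

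Suppose $z=\bar z$. Then every $g_j\le1/\bar z<\mu_1$. This forces $r=0$ and $f_1>0$, so lowering $z$ would decrease (10). Hence $z<\bar z$. It follows that $f_1\ge-\sum_{j\ge2}f_jr_j\ge0$, and so $g_1\le\mu_1$.

If $r_j>0$, then $g_j\ge\mu_2$, and (1) gives $1-x_1\le\theta(1-x_j)$. Since $x_1+x_j\le1$ and $\theta\le1$, this implies $x_j\le\theta x_1$. Therefore
$$b_j\le Rx_j\le\theta Rx_1\le\theta z,$$
that is, $r_j\le1$.

Consequently $F(b^*)\ge0$, with equality in every positive coordinate of $b^*$. So the hypothesis of Lemma 1(b) holds with
$$p_{v1}=\mu_1\big(1-\tfrac\tau2\|r^*_v\|^2\big),\qquad p_{vj}=\bar\mu_j+\tau\mu_2r^*_{vj}\quad(j\ge2).$$
These numbers satisfy $|p_{vj}-\bar\mu_j|\le m\tau\bar\mu_j/2$.

*The priced gap.* We have $q^*_v\le g^*_{v1}+g^*_{v2}<3\mu_2$. A player with $\mu_j\ge3\mu_2$ therefore spends nothing and has $g^*_{vj}<\mu_j$. So for each pair $(v,j)$, one of two cases holds:

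- $b^*_{vj}=0$ and $g^*_{vj}\le\mu_j$;
- $|g^*_{vj}-\mu_j|\le m\tau\mu_j/2$.

By Lemma 1(a), a deviation of player $j$ gains at most $\sum_vR^*_v[g^*_{vj}\ln(1+t_v)-\mu_jt_v]$, where $t_v=(a_{vj}-b^*_{vj})/R^*_v$. In the first case $t_v\ge0$, and the bracket is nonpositive. In the second case, maximizing over $t_v$ bounds the bracket by
$$(g^*_{vj}-\mu_j)^2/\mu_j\le m^2\tau^2g^*_{vj}/2.$$
By (1), $G_\mu(b^*)\le Km^3\tau^2/2\le\epsilon/2$.

*The growth bound.* With $d=b-b^*$,
$$\langle F(b),d\rangle=\frac{\langle p-g(b),d\rangle}{\mu_1}+\tau\langle\nabla\Psi(b)-\nabla\Psi(b^*),d\rangle.$$
The last term is at least $\frac\tau2\sum_vz^*_v\|r_v-r^*_v\|^2$, by the formula for the Bregman divergence of $\Psi$ in (11). Let $\zeta_v=\max\{z_v,z^*_v\}$. Since $R^*_v+|d_{vj}|\lesssim\zeta_v$, Lemma 1(b) and (2) give
$$\frac{\langle p-g(b),d\rangle}{\mu_1}\gtrsim\sum_v\frac1{\zeta_v}\Big(d_{v1}^2+\frac1\theta\sum_{j\ge2}d_{vj}^2\Big).$$
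Moreover,
$$(\sqrt{z_v}-\sqrt{z^*_v})^2\le\frac{d_{v1}^2}{\zeta_v},\qquad|r_{vj}-r^*_{vj}|\le\frac{|d_{vj}|/\theta+2|d_{v1}|}{\zeta_v}.$$
Hence
$$\langle F(b),d\rangle\gtrsim\sum_v\Big[(\sqrt{z_v}-\sqrt{z^*_v})^2+\max\{\theta,\tau\}\,z^*_v\|r_v-r^*_v\|^2\Big]=\frac{\Delta(b^*,b)}\kappa.\qquad∎$$

The next lemma keeps the iterates in a region where marginal returns are not much larger than prices. It is the reason the final bound depends only logarithmically on the budgets.

**Lemma 4.** If $\eta$ is a sufficiently small inverse polynomial in $m$ and $K$, then the following hold in every step (8). Each $z_v$ at $\hat b$ and at $b^+$ is within a factor two of its value at $b$. On the segment $[b,\hat b]$, we have $q_v\lesssim\mu_2$ and $g_{v1}\lesssim\mu_1$ for all $v$.

*Proof.* Let $g^0_v$ be the part of $g_{v1}$ that comes from walks absorbed at time zero. Put
$$h_v=q_v/\mu_2+g^0_v/\mu_1,\qquad H=600m^2K.$$
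The function $h_v$ is a nonnegative combination of products, each consisting of $R_v^{-1}$ and at most $K$ further factors $R_u^{-1}$. On $\mathcal Z$, a site absorbs the walk for players $j\ge2$ with probability at most $2m\theta$. So $g_{v1}\le g^0_v+2mK\theta q_v$. Using also $q_v\le g_{v1}+g_{v2}$, we get
$$q_v\le\mu_2h_v,\qquad g_{v1}\le2mK\mu_1h_v,\qquad h_v\le2g_{v1}/\mu_1+g_{v2}/\mu_2.\tag{12}$$
We prove by induction that $h_v(b)\le H$ for all $v$. At the starting point, $h_v\le2/(\mu_1\bar z)\le2$.

Consider either minimization in (8), with $f$ evaluated at the point $\tilde b\in\{b,\hat b\}$. By (10) and (11), its solution at each site is
$$r'_j=\mathrm{clip}_{[0,2]}(r_j-\eta\kappa f_j),\qquad z'=\max\{1,\ ze^{-(\eta f_1+\varphi)/\kappa}\},$$
where
$$\varphi=\sum_{j\ge2}\Big[\eta f_jr'_j+\frac{(r'_j-r_j)^2}{2\kappa}\Big]$$
and $r'_j$ minimizes its own summand. Put $\alpha=\eta/\kappa$, and recall that $R=z(1+\theta\sum_{j\ge2}r_j)$. We establish three facts.

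*(i) $R$ decreases slowly.* We always have $f_1\le1$ and $f_j\le4$. Comparing with $r'_j=r_j$ shows that each summand of $\varphi$ is at most $8\eta$. Also $\theta(r'_j-r_j)\ge-4\eta\kappa\theta\ge-4\alpha$. Thus
$$\ln(R'/R)\ge-\alpha\big(f_1+12(m-1)\big)\ge-12m\alpha.$$

*(ii) If $h_v(\tilde b)\le2H$ for all $v$, the step is small.* By (12), all $|f_j|\lesssim1$. So $|\ln(z'/z)|$ and $|\ln(R'/R)|$ are $\lesssim\eta$, with a factor that does not depend on $\eta$. Choose $\eta$ so that both are at most $(\ln2)/(K+1)$. Then every $h_v$ stays within a factor two of $h_v(b)$ along the segment from $b$ to the new point.

*(iii) If $h_v(\tilde b)\ge H/4$, then $\ln(R'_v/R_v)\ge12mK\alpha$.* By (12), either $g_{v1}/\mu_1$ or $g_{v2}/\mu_2$ is at least $50m^2K$. In the first case $f_1\le1-50m^2K$, and (i) gives the claim. In the second case $f_2\le-\Gamma$, where $\Gamma=48m^2K$. There are then two possibilities.

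If $r'_2=2$, then $2-r_2\le\eta\kappa|f_2|$. So the summand $j=2$ of $\varphi$ is at most $-\eta|f_2|$. The calculation in (i) now gives $\ln(R'/R)\ge\alpha(\Gamma-12m)\ge12mK\alpha$.

If $r'_2<2$, then $\eta\kappa\Gamma<2$, so $\kappa<1/\eta\le\tau^{-1/2}$. This forces $\kappa^2\theta=1$. Hence $\theta(r'_2-r_2)\ge\alpha\Gamma$, and $\theta\sum_{j\ge2}(r'_j-r_j)\ge\alpha(\Gamma-4m)$. Since $1+\theta\sum_{j\ge2}r'_j\le2m$,
$$\ln(R'/R)\ge\alpha\Big(\frac{\Gamma-4m}{2m}-8m\Big)\ge12mK\alpha.$$

Now assume $h_v(b)\le H$ for all $v$. Fact (ii) applies to the first minimization, and hence also to the second. If $h_v(b)\le H/2$, it gives $h_v(b^+)\le H$. Otherwise $h_v(\hat b)\ge H/4$. By (i) and (iii), no product in $h_v$ then increases from $b$ to $b^+$. This completes the induction. The lemma follows from (ii) and (12). ∎

**Lemma 5.** If $\eta$ is a sufficiently small inverse polynomial in $m$ and $K$, then after $\mathrm{poly}(m,K)\,\kappa\Lambda^2$ steps of (8) the iterate satisfies $G_\mu(b)\le\epsilon$ and $|b_j|\le nK\bar z+1$ for all $j$.

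*Proof.* Fix one step, and take $b^*$ from Lemma 3. The optimality conditions of the two minimizations give the usual mirror prox inequality [6]:
$$\begin{aligned}
\eta\langle F(\hat b),\hat b-b^*\rangle\le{}&D(b^*,b)-D(b^*,b^+)-D(b^+,\hat b)-D(\hat b,b)\\
&+\eta\langle F(\hat b)-F(b),\hat b-b^+\rangle.
\end{aligned}\tag{13}$$
With $z$ evaluated at $b$, define
$$\|d\|_b^2=\sum_v\frac1{z_v}\Big(\kappa d_{v1}^2+\frac1{\kappa\theta^2}\sum_{j\ge2}d_{vj}^2\Big).$$
At any point of $\mathcal Z$, the Hessian form of $\Phi$ is
$$\sum_v\frac1{z_v}\Big(\kappa d_{v1}^2+\frac1\kappa\sum_{j\ge2}\Big(\frac{d_{vj}}\theta-r_{vj}d_{v1}\Big)^2\Big).$$
By Lemma 4, and because $r_{vj}\le2$ and $\kappa\ge1$, this form is within a factor $\mathrm{poly}(m)$ of $\|d\|_b^2$ on the convex hull of $b,\hat b,b^+$. Hence
$$D(\hat b,b)\gtrsim\|\hat b-b\|_b^2,\qquad D(b^+,\hat b)\gtrsim\|b^+-\hat b\|_b^2.$$

On $[b,\hat b]$, Lemmas 2 and 4 bound the blocks of $\nabla g/\mu_1$ in the norm of Lemma 2. The $(1,1)$ block is $\lesssim1\le\kappa$, and every other block is $\lesssim1/\theta$. Now $1/\theta$ is the geometric mean of the two weights $\kappa$ and $1/(\kappa\theta^2)$, and it is at most the second. Also $\tau\nabla^2\Psi\preceq\nabla^2\Phi$, since $\tau\kappa\le1$. Therefore
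$$\langle F(\hat b)-F(b),d\rangle\lesssim\|\hat b-b\|_b\,\|d\|_b.$$
None of the hidden factors so far depends on $\eta$. We may thus fix $\eta$ so that the last term of (13) is at most $\frac12[D(b^+,\hat b)+D(\hat b,b)]$. Lemma 3 then gives
$$D(b^*,b)-D(b^*,b^+)\gtrsim\frac{\Delta(b^*,\hat b)}\kappa+\Delta(\hat b,b)\gtrsim\frac{\Delta(b^*,b)}\kappa.$$
The last step uses $z^*_v\le2\hat z_v+2(\sqrt{z^*_v}-\sqrt{\hat z_v})^2$ and $\|\hat r_v-r_v\|^2\le4m$.

Next, let $t=z_v/z^*_v\ge1/\bar z$. If $t\ge1/4$, then $\omega(t-1)\le5(\sqrt t-1)^2$. If $t<1/4$, then $\omega(t-1)\le\ln\bar z\le4(\sqrt t-1)^2\ln\bar z$. So (11) gives $D(b^*,b)\lesssim\Lambda\,\Delta(b^*,b)$. We conclude that
$$D(b^*,b^+)\le\Big(1-\frac1{\mathrm{poly}(m,K)\,\kappa\Lambda}\Big)D(b^*,b).$$

At the starting point, $D(b^*,b)\lesssim n\kappa\bar z$. Once $\Delta(b^*,b)\le1$, we have $\|b-b^*\|_1\lesssim n\bar z\sqrt{\kappa\,\Delta(b^*,b)}$. After $\mathrm{poly}(m,K)\,\kappa\Lambda^2$ steps, therefore, $\|b-b^*\|_1\le\epsilon/(4m)$. The function $G_\mu$ is $2m$-Lipschitz in the $\ell_1$ norm, and every entry of $b^*$ is at most $\bar z$. Both claims follow from Lemma 3. ∎
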